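# DitherCan: Optimally Stable Canonicalization of Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonicalization of point clouds under permutations and rotations cannot be continuous everywhere. The recent LexiCan canonicalization is locally Lipschitz almost everywhere, but that guarantee bounds neither the Lipschitz constant nor the radius on which it holds. We introduce DitherCan, a deterministic, exact canonicalization in any fixed dimension $d$ that controls both. Add Gaussian noise of any size $\sigma$ to any cloud of $n\ge d+5$ points. The probability that the Lipschitz radius is at most $\varepsilon$ is $O(\varepsilon^2\log n/\sigma^2)$ for $\mathrm{SO}(d)$ and $O(\varepsilon\sqrt{\log n}/\sigma)$ for $\mathrm O(d)$. In particular, for $\mathrm{SO}(d)$ all discontinuities lie in a closed set of codimension at least two. We prove lower bounds for every canonicalization that match both rates in $\varepsilon$, $\sigma$ and $n$ simultaneously.

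## 1 Introduction

Canonicalization makes an arbitrary model invariant by giving it one representative of each orbit. For point clouds, this representative must sometimes jump (Dym et al., 2024; Baker et al., 2024). The question is then how often a small perturbation causes a jump.

Sanchez et al. (2026, Theorem 1) give a qualitative answer for their three-dimensional map LexiCan. Almost every cloud $P$ has some radius $\delta(P)>0$ and some constant $L(P)<\infty$ such that the map is $L(P)$-Lipschitz within distance $\delta(P)$ of $P$. No estimate of $\delta$ or $L$ is given. The theorem therefore does not quantify stability near special configurations, such as symmetric molecules. Moreover, LexiCan jumps across hypersurfaces, which a moving cloud will cross.

We replace this statement by a quantitative one and show that the resulting rate is optimal. Our contributions are as follows.

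1. **Quantitative regularity near every cloud.** After noise of size $\sigma$ is added to an arbitrary cloud, our canonicalization typically has Lipschitz radius $\Omega(\sigma/\sqrt{\log n})$. The lower tail of this radius is quadratic for $\mathrm{SO}(d)$ and linear for $\mathrm O(d)$ (Theorem 1). The map uses no randomness and does not depend on $\sigma$.

2. **Codimension two.** For $\mathrm{SO}(d)$ the exceptional set has codimension at least two. Almost every translate of a Lipschitz path of clouds is canonicalized with no jump (Corollary 1).

3. **Near-linear time.** Outside the exceptional set, the pose is found in $O(n)$ operations, followed by one sort.

4. **Matching lower bounds.** No canonicalization has a better rate, even if only jumps comparable to the size of the cloud are counted (Theorem 2).

## 2 Related Work

**Canonicalization and continuity.** The closest result is the theorem of Sanchez et al. (2026) described above. Like LexiCan, we anchor the pose at the outermost points. Dym et al. (2024) and Pozdnyakov and Ceriotti (2023) restore continuity by averaging a model over weighted frames built from tuples of points. We start from similar local frames but return a single pose. Sverdlov et al. (2026) relate discontinuity to generalization. Frames obtained by orthogonalizing equivariant vectors (Kaba et al., 2023) are singular where those vectors are dependent. For $d-1$ generic vectors this is a codimension-two condition, but that observation gives no bound uniform in the cloud or in $n$. Ellis (2013) uses topology to bound from below the singular sets of statistical procedures.

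**Methods.** Our noise model is that of smoothed analysis (Spielman and Teng, 2004). Lemma 3 is related to winner-gap estimates (Beier and Vöcking, 2006) and to anti-concentration of Gaussian maxima (Chernozhukov et al., 2015). Retraction to the skeleton of a grid comes from Federer and Fleming (1960), and dithering from Roberts (1962). Avoiding a singular set by a random translation follows Hardt and Lin (1987).

Theorem 2 is a waist-type inequality in the sense of Gromov (2003). In codimension one, the factor $\sqrt{\log n}$ is familiar from geometric influences (Keller et al., 2012; Cordero-Erausquin and Ledoux, 2012). To reach codimension two we use exponential clocks on a simplex (see Buchbinder et al., 2013) and the local lemma of Erdős and Lovász (1975).

## 3 Preliminaries

Fix $d\ge2$ and $\kappa\in\{\mathrm{SO},\mathrm O\}$. Put $G_d^\kappa=\mathfrak S_n\times\kappa(d)$ and
$$\nu=2\ \text{ if }\kappa=\mathrm{SO},\qquad \nu=1\ \text{ if }\kappa=\mathrm O.$$
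The letters $c,C$ denote positive constants depending only on $d$. Matrices carry the Frobenius norm.

A labeled cloud is a list $P=((x_i,\ell_i))_{i=1}^n$ with $x_i\in\mathbb R^d$ and labels from a totally ordered set. The group permutes the records and acts linearly on the $x_i$. All clouds are centered, so $\sum_i x_i=0$. Those with a given label sequence form a Euclidean space $\mathcal X$. We write
$$d_\infty(P,P')=\max_i|x_i-x_i'|,\qquad \mathrm{EMD}(P,P')=\min_\pi\frac1n\sum_i|x_i-x'_{\pi(i)}|,\qquad \bar r(P)=\frac1n\sum_i|x_i|,$$
where $\pi$ ranges over label-preserving matchings. The open $d_\infty$-ball is $\mathcal B(P,s)$.

**Definition 1 (Canonicalization).** A canonicalization for $G_d^\kappa$ is a $G_d^\kappa$-invariant map $\mathcal C$ such that $\mathcal C(P)$ lies in the orbit of $P$ for every $P$.

**Definition 2 (Noise and instability).** The noisy copy $P^\sigma$ is obtained by adding independent $N(0,\sigma^2I_d)$ vectors to the points of $P$ and centering. A cloud $P$ is *$(\varepsilon,\tau)$-unstable* for $\mathcal C$ if some $P'\in\mathcal B(P,\varepsilon)$ satisfies
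$$\mathrm{EMD}(\mathcal C(P),\mathcal C(P'))>\tau\,\bar r(P).$$

## 4 DitherCan: Canonicalization by Dithered Rounding

Let $m=d+4$. For any tuple $X$ of at least $m$ points, centered or not, we define a margin $\delta_0(X)\ge0$. Where the margin is positive we also define a frame $F(X)\in\kappa(d)$. Both depend only on the $m$ points farthest from the origin.

### 4.1 Local Frames and the Case of O(d)

List the points as $x_{(1)},x_{(2)},\dots$ with norms $r_1\ge r_2\ge\cdots$. Define the gaps $g_k=r_k-r_{k+1}$ for $1\le k<m$, and put $g_0=\infty$. For a set of ranks $I\subset\{1,\dots,m-1\}$, let $X_I$ be the matrix with columns $x_{(k)}$, $k\in I$. Set
$$\rho_I=\min\Big\{s_{\min}(X_I),\ \min_{k\in I}g_{k-1},\ \min_{k\in I}g_k\Big\},$$
where $s_{\min}$ is the least singular value. If a tie makes $X_I$ ambiguous, then $\rho_I=0$.

When $\rho_I>0$, let $F_I$ be the polar factor $X_I(X_I^\top X_I)^{-1/2}$. If $|I|=d-1$, append the unique column that puts $F_I$ in $\mathrm{SO}(d)$.

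For $\kappa=\mathrm O$, take $I=\{1,\dots,d\}$, $F=F_I$ and $\delta_0=\rho_I$.

### 4.2 Merging the Local Frames for SO(d)

Selecting one local frame would create jumps across hypersurfaces. We instead merge all frames with $|I|=d-1$.

**(1) Collect the frames.** Put $\rho=(\sum_I\rho_I^2)^{1/2}$. If $\rho=0$, set $\delta_0=0$. Otherwise form the block row $A=\rho^{-1}(\rho_IF_I)_I$, with a zero block wherever $\rho_I=0$. It satisfies $AA^\top=I_d$ and belongs to the compact set
$$\mathcal A=\Big\{(w_IQ_I)_I:\ w_I\ge0,\ \sum_I w_I^2=1,\ Q_I\in\mathrm{SO}(d)\Big\}.$$
Let $f(A)\in[-1,1]^M$ list the entries of $A^\top A$. Lemma 1 shows that there is $\beta=\beta(d)>0$ such that, for $A,A'\in\mathcal A$,
$$\|f(A)-f(A')\|_\infty\le7\beta\quad\Longrightarrow\quad\|A'-QA\|\le\tfrac1{10}\ \text{ for some }Q\in\mathrm{SO}(d).\tag{1}$$

**(2) Fix reference poses on a grid.** Call $z\in\mathbb Z^M$ a vertex if $\|z-f(A_z)/\beta\|_\infty\le3$ for some $A_z\in\mathcal A$, and fix such an $A_z$. Let $\Gamma$ be the finite union of the vertices and the unit segments between them.

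Orient each segment $zz'$. By (1), choose $Q$ with $\|A_{z'}-QA_z\|\le1/10$. Since $\mathrm{SO}(d)$ is connected, there is a geodesic $Q_t$ from $I_d$ to $Q$. Define $W(z)=A_z$ and
$$W((1-t)z+tz')=Q_tA_z+t(A_{z'}-QA_z),\qquad 0\le t\le1.$$
The map $W$ is Lipschitz on $\Gamma$ and depends only on $d$.

**(3) Dither the invariants.** For $a>0$, let $k$ be the integer with $2^{k-1}<a\le2^k$, and put
$$\zeta_a(t)=a-\big|\operatorname{dist}(t,2^{k+1}\mathbb Z)-a\big|.$$
This zigzag has values in $[0,a]$ and slopes $\pm1$ in $t$. The formulas for consecutive $k$ agree at the common endpoint, so it is 2-Lipschitz in $a$. With a constant $\lambda=\lambda(d)$ fixed in Lemma 1, set
$$a=\rho/\lambda,\qquad h_j=\frac{f_j(A)}{\beta}+\frac{\zeta_a(r_1+jr_2)}{a},\qquad 1\le j\le M.$$
The added terms make any two coordinates of $h$ move quickly, and in independent directions, as $r_1$ and $r_2$ vary.

**(4) Round softly.** Let $b$ be the *second* smallest of the $M$ numbers $\operatorname{dist}(h_j,\mathbb Z+\frac12)$, and set $\delta_0=\rho b$. If $b>0$, put
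$$y_j=\frac1{2b}\int_{h_j-b}^{h_j+b}\big\lfloor t+\tfrac12\big\rfloor\,dt.$$
At most one coordinate of $y$ is not an integer, and Lemma 1 shows that $y\in\Gamma$. Define $F$ as the polar factor of $A\,W(y)^\top$.

### 4.3 Algorithm for Computing the Canonicalization

> **Algorithm 1: DitherCan.** Input: a centered labeled cloud $P$.
> 1. Find the $m$ outermost points and compute $\delta_0(P)$.
> 2. If $\delta_0(P)>0$, return the records $(F(P)^\top x_i,\ell_i)$ in lexicographic order.
> 3. Otherwise return the output of a fixed fallback canonicalization.

We write $\mathcal C^\kappa$ for this map. Any fallback will do. One may use LexiCan when $d=3$, or in general the lexicographically least element of the compact orbit. Running times count real arithmetic, rounding, elementary functions and constant-size singular value decompositions as unit operations.

### 4.4 Robustness of DitherCan

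**Theorem 1 (Quantitative local Lipschitz property).** *Let $n\ge d+5$ and fix any labels. The map $\mathcal C^\kappa$ is a canonicalization for $G_d^\kappa$, and there is a 1-Lipschitz function $\delta:\mathcal X\to[0,\infty)$ with the following properties.*

*(i) If $\delta(P)>0$, then for all $P',P''\in\mathcal B(P,\delta(P))$,*
$$\mathrm{EMD}\big(\mathcal C^\kappa(P'),\mathcal C^\kappa(P'')\big)\le\frac{\bar r(P)}{\delta(P)}\,d_\infty(P',P'').$$

*(ii) For every cloud $P_0$ and all $\sigma,\varepsilon>0$,*
$$\Pr\big[\delta(P_0^\sigma)\le\varepsilon\big]\le C\Big(\frac{\varepsilon\sqrt{\log n}}{\sigma}\Big)^{\nu}.$$

*(iii) The set $\Sigma=\{\delta=0\}$ is closed and has Hausdorff codimension at least $\nu$. Outside $\Sigma$, the algorithm takes $O(n\log n)$ operations.*

The proof is in Appendix A. The theorem gives the almost-everywhere conclusion of Sanchez et al. for $\mathcal C^\kappa$, with explicit $\delta$ and $L=\bar r/\delta$. The center $P_0$ may be symmetric, collinear or otherwise degenerate.

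**Corollary 1 (No jumps along generic paths).** *Let $\kappa=\mathrm{SO}$ and let $\gamma:[0,1]\to\mathcal X$ be Lipschitz. For almost every $V\in\mathcal X$, the map $t\mapsto\mathcal C^{\mathrm{SO}}(\gamma(t)+V)$ is Lipschitz in EMD on all of $[0,1]$.*

*Proof.* Let $V$ be standard Gaussian, and cover the path by $O(1/\varepsilon)$ balls of radius $\varepsilon$. If $\gamma+V$ meets $\Sigma$, then $\delta\le\varepsilon$ at one of the translated centers. By (ii) this has probability $O(\varepsilon)$, and we let $\varepsilon\to0$. A path that misses $\Sigma$ has $\inf\delta>0$, so (i) applies. ∎

Exact LexiCan does not have this property. Consider a cloud with no symmetry and exactly two farthest points. A small perturbation can make either of them the pole, and the limiting outputs differ because no symmetry maps one pole to the other. Such clouds form a hypersurface.

## 5 Optimality

**Theorem 2 (Lower bound for every canonicalization).** *There are $n_0,\tau_0,c>0$, depending only on $d$, with the following property. Let $n\ge n_0$, and let $\mathcal C$ be any canonicalization of unlabeled clouds for $G_d^\kappa$. For all $\sigma,\varepsilon>0$ there are a cloud $P_0$ and an open set $\mathcal O$ of $(\varepsilon,\tau_0)$-unstable clouds such that*
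$$\Pr[P_0^\sigma\in\mathcal O]\ge c\,\min\Big\{1,\frac{\varepsilon\sqrt{\log n}}{\sigma}\Big\}^{\nu}.$$

The proof is in Appendix B. It assumes no regularity or efficiency of $\mathcal C$.

For $\tau\le1$, Theorem 1(i) shows that a cloud which is $(\varepsilon,\tau)$-unstable for DitherCan has $\delta\le\varepsilon/\tau$. The two theorems therefore match.

**Corollary 2 (Optimal jump probability).** *Fix $d$ and $0<\tau\le\tau_0$. For unlabeled clouds, uniformly in $n\ge n_0$, $\sigma$ and $\varepsilon$,*
$$\inf_{\mathcal C}\ \sup_{P_0}\ \Pr\big[P_0^\sigma\text{ is }(\varepsilon,\tau)\text{-unstable}\big]=\Theta\Big(\min\Big\{1,\frac{\varepsilon\sqrt{\log n}}{\sigma}\Big\}^{\nu}\Big).$$
*DitherCan attains this rate for all $\sigma$ and $\varepsilon$ at once. For a non-measurable event, either inner or outer probability may be used.*

## 6 Conclusion and Future Work

We determined, up to constants, how rarely a canonicalization can jump near a worst-case cloud, and we gave one deterministic map that attains the optimum at every noise level. Unordered points cost a factor $\sqrt{\log n}$ in the stability radius. Allowing reflections changes the tail from quadratic to linear.

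There are three limitations. Theorem 1 requires $n\ge d+5$, which means eight points in three dimensions. Clouds with an exact nontrivial symmetry in $\kappa(d)$ lie in $\Sigma$, so the theorem controls their noisy copies and does not assert continuity at those clouds. Finally, the table $W$ has constant but very large size, and we have not implemented the method. A practical $\mathrm{SO}(3)$ construction with the same rate remains to be found.

## Appendix A. Proofs of the Robustness Results

The *slope* of a map $u$ at $X$ is the upper limit of $\|u(X')-u(X'')\|/d_\infty(X',X'')$ as $X',X''\to X$. We use the following observation repeatedly.

**(S)** Suppose $\rho\ge0$ is $C$-Lipschitz, and on $\{\rho>0\}$ the map $u$ is bounded by $C$ and has slope at most $C/\rho$. Then $\rho u$, extended by zero, is $C'$-Lipschitz.

Indeed, on a segment where $\rho>0$ the slope of $\rho u$ is bounded. If $\rho$ vanishes somewhere on the segment, then at both endpoints $\|\rho u\|$ is at most a constant times the segment's length.

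**Lemma 1 (Regularity of the frame).** *The construction is well defined. The margin $\delta_0$ is invariant and $C$-Lipschitz. On $\{\delta_0>0\}$, the frame lies in $\kappa(d)$, has slope at most $C/\delta_0$, and satisfies $F((\pi,Q)\cdot X)=QF(X)$.*

*Proof.* **Local frames.** Suppose $d_\infty(X,X')<\rho_I(X)/2$. Then each rank in $I$ is held by the same point in both tuples. Order statistics and singular values are Lipschitz, so
$$\rho_I(X')\ge\rho_I(X)-C\,d_\infty(X,X').$$
This inequality is trivial for larger distances. Hence $\rho_I$ is Lipschitz.

Write the polar decomposition as $X_I=UH$. Differentiating gives
$$(I_d-UU^\top)\dot U=(I_d-UU^\top)\dot X_IH^{-1},\qquad \Omega H+H\Omega=U^\top\dot X_I-\dot X_I^\top U,$$
where $\Omega=U^\top\dot U$. In an eigenbasis of $H$ these yield $\|\dot U\|\le C\|\dot X_I\|/s_{\min}(X_I)$. The appended column is a polynomial in $U$. So $F_I$ has slope at most $C/\rho_I$. It is equivariant by construction, which settles the case $\kappa=\mathrm O$.

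**The constant $\beta$.** Suppose $f(A)=f(A')$, and put $Q=A'A^\top$. Then $QA=A'$ and $QQ^\top=I_d$. Comparing a nonzero block gives $\det Q=1$. Compactness of $\mathcal A$ now gives (1) for small $\beta$.

**The constant $\lambda$.** By (S), each $\rho_IF_I$ is Lipschitz. Thus $A$ and $f(A)$ have slope at most $C/\rho$. By (S) again, the functions
$$\rho\cdot(f_j/\beta+t),\qquad |t|\le1/\beta+4,\tag{2}$$
have a common Lipschitz constant $C_0=C_0(d)\ge1$. These functions do not involve $\lambda$. We set $\lambda=6MC_0$.

**The merged frame.** If $\operatorname{dist}(h_j,\mathbb Z+\frac12)\ge b$, then $y_j$ is an integer. This holds for all $j$ but at most one. Also $|y_j-h_j|\le\frac12$ and $|h_j-f_j/\beta|\le1$. So $y$ lies on a unit grid segment whose endpoints are within $3$ of $f(A)/\beta$ in the maximum norm. In particular $y\in\Gamma$.

Let $z$ be the initial vertex of that segment. Then $\|f(A)-f(A_z)\|_\infty\le6\beta$. By (1) and the definition of $W$, we have $\|W(y)-QA\|\le1/5$ for some $Q\in\mathrm{SO}(d)$. Therefore $AW(y)^\top$ is within $1/5$ of $Q^\top$. On such matrices the polar factor lies in $\mathrm{SO}(d)$ and has bounded derivative.

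The functions $h_j$ and $b$ have slope at most $C/\rho$, so $\delta_0=\rho b$ is Lipschitz by (S). The difference $y_j-h_j$ is the average over $[h_j-b,h_j+b]$ of a function bounded by $\frac12$. Its slope as a function of $(h_j,b)$ is thus at most $C/b$. Hence $y$ and $F$ have slope at most $C/(\rho b)$.

Finally, the group action replaces $A$ by $QA$ and leaves $\rho,h,b,y$ unchanged. ∎

**Lemma 2 (The margin in a ball).** *Let $X$ be uniform in any $d_\infty$-ball $B\subset(\mathbb R^d)^m$ of radius $s$. Then $\Pr[\delta_0(X)\le\varepsilon]\le C(\varepsilon/s)^\nu$.*

*Proof.* The points of $X$ are independent and uniform in Euclidean balls of radius $s$. We use three elementary facts.

- **(F1)** For such a ball $D$, put $w_D(\omega)=\sup\{r^{d-1}:r\ge0,\ r\omega\in D\}$, with value zero if the ray misses $D$. Then $\int_{S^{d-1}}w_D\le Cs^{d-1}$. This is clear if the center $x_0$ has $|x_0|\le2s$. Otherwise $w_D\le(2|x_0|)^{d-1}$, and $w_D$ is supported on a cap of measure at most $C(s/|x_0|)^{d-1}$. In particular, the norm of each point has density at most $C/s$.
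- **(F2)** A point lies within $u$ of a fixed subspace of codimension at least $k$ with probability at most $C(u/s)^k$.
- **(F3)** If $s_{\min}(X_I)\le u$, some column lies within $\sqrt d\,u$ of the span of the others.

Union bounds over orderings and subsets of the $m$ points cost only constants. For $\kappa=\mathrm O$, the event $\delta_0\le\varepsilon$ forces a small gap or a small singular value, and the three facts finish the proof. Now let $\kappa=\mathrm{SO}$.

**Step 1: the local frames rarely fail together.** We claim that
$$\Pr[\rho\le u]\le C(u/s)^3.\tag{3}$$
We may assume $u\le s$. Call a gap small if it is at most $u$. For a fixed ordering, three small gaps impose three constraints along edges of a path. Exposing the points in that order and using (F1) bounds the probability by $C(u/s)^3$.

Suppose instead that $\rho\le u$ and exactly $j\le2$ gaps are small. Call a point of rank at most $m-1$ *isolated* if it is adjacent to no small gap. There are at least $d+3-2j$ isolated points. Any $d-1$ of them have least singular value at most $u$.

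Choose a set $K$ of $d-2$ isolated points spanning a parallelepiped of maximal volume. If that volume is zero, choose $K$ to span all isolated points. Every other isolated point $x$ is within $\sqrt d\,u$ of the span of $K$. Indeed, when the volume is positive, maximality shows that the height of $x$ over $K$ is the smallest height of the parallelepiped on $K\cup\{x\}$, so (F3) applies.

There are at least $5-2j$ such points $x$, and none takes part in a small gap. By (F1) and (F2), this case has probability at most $C(u/s)^{j+2(5-2j)}\le C(u/s)^4$. This proves (3).

**Step 2: one scale.** We claim that
$$\Pr[\rho\ge s,\ \delta_0\le\varepsilon]\le C(\varepsilon/s)^2.\tag{4}$$
On this event there are two distinct indices $j$, each with a half-integer $c_j$, such that $|h_j-c_j|\le\varepsilon/\rho$. Each branch of the zigzag has the form
$$\zeta_a(t)=\pm(t-2^{k+1}l)+\theta a,\qquad \theta\in\{0,2\},\quad l\in\mathbb Z,\quad|t-2^{k+1}l|\le2^k.$$
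Multiplying by $a=\rho/\lambda$, we obtain for both indices
$$\Big|\pm\big(r_1+jr_2-2^{k+1}l_j\big)+\frac\rho\lambda\Big(\frac{f_j}\beta+\theta_j-c_j\Big)\Big|\le\frac\varepsilon\lambda.\tag{5}$$

The discrete data in (5) take boundedly many values. On $B\cap\{\rho\ge s\}$ the function $\rho$ varies by a bounded factor, which leaves $O(1)$ values of $k$. The quantity $r_1+jr_2$ varies by $O(s)=O(2^k)$, which leaves $O(1)$ values of $l_j$. Also $|c_j|\le1/\beta+2$.

Fix these data and the ordering of the points. Fix also $x_{(3)},\dots,x_{(m)}$ and the directions of $x_{(1)},x_{(2)}$. Suppose two solutions of (5) differ by $(\Delta_1,\Delta_2)$ in $(r_1,r_2)$. Their distance is $\Delta=\max(|\Delta_1|,|\Delta_2|)$. By (2), both indices satisfy
$$|\Delta_1+j\Delta_2|\le e:=(2\varepsilon+C_0\Delta)/\lambda.$$
Subtracting gives $|\Delta_2|\le2e$, and then $\Delta\le3Me=\varepsilon/C_0+\Delta/2$. So $\Delta\le2\varepsilon$, and the solutions occupy area $O(\varepsilon^2)$ in the $(r_1,r_2)$-plane.

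Integrating in polar coordinates and using (F1), the event has volume at most $C\varepsilon^2s^{2(d-1)}s^{d(m-2)}$. This proves (4).

**Step 3: all scales.** For $u=s/2,s/4,\dots$, let
$$S_u=\{X\in B:\ u\le\rho<2u,\ \delta_0\le\varepsilon\}.$$
By (4), this set fills at most a fraction $C(\varepsilon/u)^2$ of any ball $\mathcal B(Y,u)$. Such a ball meets $S_u$ only if $Y$ lies in the doubled ball $2B$ and $\rho(Y)\le Cu$. Fubini's theorem and (3) give
$$\operatorname{vol}S_u=\int\frac{\operatorname{vol}(S_u\cap\mathcal B(Y,u))}{\operatorname{vol}\mathcal B(Y,u)}\,dY\le C\Big(\frac\varepsilon u\Big)^2\Big(\frac us\Big)^3\operatorname{vol}B.$$
The sum over $u$ is at most $C(\varepsilon/s)^2\operatorname{vol}B$. The region $\rho\ge s$ is covered by (4), and $\{\rho=0\}$ is null by (3). ∎

The next lemma shows that the outermost points of a noisy cloud are as well spread as uniform points in balls of radius $\sigma/\sqrt{\log n}$.

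**Lemma 3 (The margin under noise).** *For $n>m$ and every $P_0$, we have $\Pr[\delta_0(P_0^\sigma)\le\varepsilon]\le C(\varepsilon\sqrt{\log n}/\sigma)^\nu$.*

*Proof.* Put $s=\sigma/\sqrt{\log n}$. The density of $P_0^\sigma$ on $\mathcal X$ is $\varphi(P)\propto\exp(-\|P-P_0\|_2^2/2\sigma^2)$.

For a set $T$ of $m$ indices, let $\mathcal X_T$ consist of the clouds whose points in $T$ are strictly farther out than all others. These sets partition $\mathcal X$ up to a null set. On $\mathcal X_T$ we have $\delta_0(P)=\delta_0(P|_T)$.

Let $v=(v_i)_{i\in T}$ have independent entries, uniform in the ball of radius $s$ about the origin. Extend it to $\tilde v\in\mathcal X$ by giving every other index the vector $-\sum_{i\in T}v_i/(n-m)$. Since $\sum_i|\tilde v_i|\le2ms$,
$$\varphi(Y-\tilde v)\le\varphi(Y)R(Y),\qquad R(Y)=\exp\big(2ms\,d_\infty(Y,P_0)/\sigma^2\big).$$
For $Y=P_0^\sigma$ we have $R(Y)\le\exp(4m\max_i|Z_i|/\sqrt{\log n})$, with $Z_i$ standard Gaussian. The bound $\Pr[\max_i|Z_i|>t\sqrt{\log n}]\le2dn^{1-t^2/(2d)}$ gives $\int\varphi R\le C$.

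Assume first that $n\ge3m$, and let $P\in\mathcal X_T$. With probability at least $c$, every $v_i$ has component at least $s/2$ in the direction of $x_i$. Then each norm in $T$ grows by at least $s/2$, while the other points move by at most $s/2$. So $P+\tilde v\in\mathcal X_T$. Substituting $Y=P+\tilde v$, we get
$$\begin{aligned}
\Pr[\delta_0(P_0^\sigma)\le\varepsilon]&\le C\sum_T\mathbb E_v\int\mathbf 1[P+\tilde v\in\mathcal X_T]\ \mathbf 1[\delta_0(P|_T)\le\varepsilon]\ \varphi(P)\,dP\\
&\le C\sum_T\int_{\mathcal X_T}\Pr_v\big[\delta_0(Y|_T-v)\le\varepsilon\big]\,\varphi(Y)R(Y)\,dY.
\end{aligned}$$
By Lemma 2 this is at most $C(\varepsilon/s)^\nu$.

If $m<n<3m$, omit the first indicator and integrate $Y$ over all of $\mathcal X$. The number of sets $T$ is then bounded, so the same estimate follows. ∎

**Proof of Theorem 1.** By Lemma 1, the choice of branch in Algorithm 1 is invariant, and so is the output of each branch. Each output lies in the input orbit. Thus $\mathcal C^\kappa$ is a canonicalization.

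Set $\delta=c_1\min(\delta_0,\bar r)$, with $c_1=c_1(d)$ small. Then $\delta$ is 1-Lipschitz. On $\mathcal B(P,\delta(P))$ we have $\delta_0\ge\delta_0(P)/2$ and $\bar r\le2\bar r(P)$. This ball is convex, so $F$ is $C/\delta_0(P)$-Lipschitz on it. Matching points with equal input indices gives
$$\mathrm{EMD}\big(\mathcal C^\kappa(P'),\mathcal C^\kappa(P'')\big)\le\Big(1+\frac{C\bar r(P)}{\delta_0(P)}\Big)d_\infty(P',P'').$$
This proves (i) when $c_1$ is small enough.

If $\bar r\le\varepsilon$, at least half of the points have norm at most $2\varepsilon$. Each point of $P_0^\sigma$ is Gaussian with covariance $\sigma^2(1-1/n)I_d$. Markov's inequality bounds the probability by $\min\{1,C(\varepsilon/\sigma)^d\}$, which is at most $C(\varepsilon/\sigma)^\nu$. Together with Lemma 3, this proves (ii).

The $\varepsilon$-neighborhood of $\Sigma$ lies in $\{\delta\le\varepsilon\}$. By (ii), its volume in any bounded region is $O(\varepsilon^\nu)$. Each bounded part of $\Sigma$ is therefore covered by $O(\varepsilon^{\nu-\dim\mathcal X})$ balls of radius $\varepsilon$, which gives the dimension bound. Outside $\Sigma$, selecting $m$ points and rotating the cloud take $O(n)$ operations, the frame takes $O(1)$, and sorting takes $O(n\log n)$. ∎

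## Appendix B. Proof of the Lower Bound

We construct a random $\nu$-dimensional sphere of noisy clouds on which no continuous choice of pose exists. On each simplex of a fine triangulation, the points will move at speed $O(1/\sqrt{\log n})$ in conditional mean square. If instability were too rare, the local lemma would give a sphere that contradicts the topological obstruction.

Throughout, $J=\operatorname{diag}(-I_\nu,I_{d-\nu})\in\kappa(d)$, and $\mathcal N$ is the set of matrices at distance at most $1/10$ from $\kappa(d)$. Derivatives and integrals on a simplex refer to barycentric coordinates. An integral over a vertex is an evaluation.

**Lemma 4 (A local obstruction).** *There is $c_0=c_0(d)\in(0,1/10]$ with the following property. Take any centrally symmetric triangulation of $S^\nu$. Let $\phi:S^\nu\to\mathbb R^{d\times d}$ be Lipschitz on each closed simplex and satisfy $\phi(-\xi)=J\phi(\xi)$. Then some simplex $T$, of some dimension $0\le j\le\nu$, satisfies*
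$$\int_T\mathbf 1[\phi\notin\mathcal N]\,\|D\phi\|^j>c_0.$$

*Proof.* Suppose not. Then all vertices map into $\mathcal N$, and all edges stay within $1/5$ of $\kappa(d)$. If $\nu=1$, the function $\det\phi$ is continuous, odd and nowhere zero on the circle, which is impossible.

Let $\nu=2$. Let $\mathcal D$ be the set of matrices whose first $d-1$ columns are dependent. Off $\mathcal D$, let $\Pi$ be the polar factor of those columns, completed to $\mathrm{SO}(d)$. The map $\Pi$ is continuous and commutes with left multiplication by $J$. We show that $\Pi\circ\phi$ extends from the edges over each triangle $T$.

By the area formula, $\phi(T)\setminus\mathcal N$ has two-dimensional Hausdorff measure at most $c_0$. Cover it by balls with radii $s_k$ satisfying $\sum_k s_k^2\le Cc_0$. Let $H$ have independent columns, uniform in the ball of radius $1/(10\sqrt d)$ about the origin. By (F2) and (F3), the $k$-th ball translated by $H$ meets $\mathcal D$ with probability at most $Cs_k^2$.

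For small $c_0$, some $H$ avoids all these events. Matrices in $\mathcal N+H$ are invertible, so $\phi(T)+H$ misses $\mathcal D$. On $\partial T$, the maps $\Pi(\phi+tH)$, $0\le t\le1$, are all defined, and the last extends over $T$. Hence the first does too.

Extend over one triangle of each antipodal pair, and use $J$ for the other. We obtain a continuous $\psi:S^2\to\mathrm{SO}(d)$ with $\psi(-\xi)=J\psi(\xi)$. Since $S^2$ is simply connected, $\psi$ lifts to a map $\tilde\psi$ into the connected double cover $\mathrm{Spin}(d)$. By connectedness, $\tilde\psi(-\xi)=\tilde J\tilde\psi(\xi)$ for one fixed lift $\tilde J$ of $J$. This forces $\tilde J^2=1$. But both lifts of a half-turn in a plane square to $-1$. ∎

For a positive parameter vector $E$, let $\nabla$ denote the gradient with respect to the variables $\log E_k$. Call $E$ *standard* if its entries are independent exponential variables of mean one.

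**Lemma 5 (A slowly varying Gaussian sample).** *For large $N$ there are a locally Lipschitz map $\Psi=(z_1,\dots,z_N):(0,\infty)^D\to(\mathbb R^d)^N$, a Borel set $\mathcal T$ of parameters, and a coordinate permutation $S$ with $S^2=\mathrm{id}$, such that:*

*(a) For standard $E$, the multiset $\Psi(E)$ has the law of $N$ independent standard Gaussian points.*

*(b) $\Psi(SE)=J\Psi(E)$ as multisets.*

*(c) On $\mathcal T$ we have $\frac1N\sum_i|z_i|\le C$. Almost everywhere on $\mathcal T$, we have $\|\nabla z_i\|\le C/\sqrt{\log N}$ for all $i$.*

*(d) Let $E^0,E^1,E^2$ be independent and standard. With probability $1-o(1)$, the set $\mathcal T$ contains every $E$ with $\min_vE^v\le E\le3\max_vE^v$ coordinatewise.*

*Proof.* **Construction.** Let $q$ be the least odd integer with $q\ge N^{1/(4d)}$. To *split* a block of $k$ indices, divide it into $q$ ordered children of size $s=\lfloor k/q\rfloor$, giving the remainder to the middle child. Starting from all $N$ indices, split recursively to depth $d$. Every block has at least $cN^{3/4}$ indices. Every child has between $k/(2q)$ and $2k/q$, where $k$ is the size of its parent.

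The splits at depth $a$ determine the $a$-th coordinates of the points. Each split has its own parameters: spacings $E_1,\dots,E_{k+1}$, and two variables $E_i',E_i''$ for each index $i$ in the block. Put
$$U_j=\frac{E_1+\dots+E_j}{E_1+\dots+E_{k+1}},\qquad V_i=\frac{E_i'}{E_i'+E_i''}.$$
Define cuts $\gamma_0=0$ and $\gamma_q=1$, and for $1\le l<q/2$ put $\gamma_l=U_{ls}$ and $\gamma_{q-l}=U_{k+1-ls}$. For an index $i$ in child $l$, put
$$u_i=\gamma_{l-1}+(\gamma_l-\gamma_{l-1})v_i,\qquad
v_i=\begin{cases}V_i/\max V&\text{left of the middle,}\\ V_i&\text{in the middle,}\\ 1-(1-V_i)/\max(1-V)&\text{right of the middle.}\end{cases}$$
The maxima are over the same child. The $a$-th coordinate of $z_i$ is $\Phi^{-1}(u_i)$, where $\Phi$ is the normal distribution function. The total number of parameters is $D\le CN$.

**(a)** The $U_j$ are the order statistics of $k$ independent uniform variables. Given the cuts, the other values of such a sample are independent and uniform within their intervals. The vector $V/\max V$ has one entry equal to $1$, in a uniform position, and its other entries are independent and uniform. So $(u_i)$ has the following law: draw $k$ uniform values, deal them to the children in increasing order, and shuffle each child.

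Now take $N$ independent uniform points of $[0,1]^d$. Deal them to children by the first coordinate, deal each child by the second coordinate, and continue. Shuffle the final blocks. After each deal, the later coordinates are still independent and uniform. By exchangeability, the subsequent reordering of each child is uniform and independent of the reordered later coordinates. Induction on $d$ shows that the resulting list has the law of our construction. Applying $\Phi^{-1}$ proves (a).

**(b)** In every split at depth $a$, reverse the order of the children, carrying along their descendants and all parameters attached to their indices. In these splits, also reverse the spacings and exchange $E_i'$ with $E_i''$. Up to reordering the points, this replaces $u_i$ by $1-u_i$ in coordinate $a$ and changes nothing else. These involutions commute. Let $S$ be their product over $a\le\nu$.

**(d)** Define $\mathcal T$ by two conditions. All parameters lie in $[N^{-2},N^2]$. In each split, the spacings between any two consecutive cuts have sum in $[ck/q,Ck/q]$.

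It suffices to check the lower bounds for $\min_vE^v$ and the upper bounds for $3\max_vE^v$. The first condition fails with probability $O(1/N)$. The second involves $O(N^{1/4})$ sums, each with at least $cN^{3/4}$ independent terms. For suitable $c$ and $C$, Chebyshev's inequality bounds its failure probability by $O(N^{-1/2})$.

**(c)** On $\mathcal T$, consecutive cuts are at distance $\Theta(1/q)$. For a cut $\gamma=U_j$,
$$\frac{\partial\gamma}{\partial\log E_i}=\frac{E_i\,(\mathbf 1[i\le j]-\gamma)}{E_1+\dots+E_{k+1}}.$$
This gradient has $\ell_1$ norm $2\gamma(1-\gamma)$, and each entry is $O(1/q)$. Hence $\|\nabla\gamma\|\le C\min(\gamma,1-\gamma,q^{-1/2})$. Similarly $\|\nabla V_i\|\le2V_i(1-V_i)$, so $\|\nabla v_i\|\le4$. In the first child we also have $\|\nabla v_i\|\le4v_i$.

Put $w_i=\min(u_i,1-u_i)$. We obtain
$$\|\nabla u_i\|\le C\min(w_i,q^{-1/2}).$$
In the first child this follows from $u_i=\gamma_1v_i$, and the last child is symmetric. In any other child it follows from $\|\nabla u_i\|\le\|\nabla\gamma_{l-1}\|+\|\nabla\gamma_l\|+C/q$, since there $w_i=\Theta(\min(l,q+1-l)/q)$.

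The Gaussian tail estimate gives $(\Phi^{-1})'(u_i)\le C/(w_i\sqrt{\log(1/w_i)})$. The gradient of $\Phi^{-1}(u_i)$ therefore has norm at most $C/\sqrt{\log q}$ when $w_i\le q^{-1/4}$, and at most $Cq^{-1/4}$ otherwise. Both bounds are $O(1/\sqrt{\log N})$.

Finally, $|\Phi^{-1}(u_i)|\le C\sqrt{\log(1/w_i)}$. This has bounded average over the interior children. The two extreme children contain a fraction $O(1/q)$ of the indices and have $w_i\ge N^{-C}$. The bound on the mean norm follows. ∎

**Proof of Theorem 2.** Replacing $\mathcal C$ by $P\mapsto t^{-1}\mathcal C(tP)$ rescales $\sigma$ and $\varepsilon$ together. So we may take $\sigma$ to be a small constant, chosen below. Put $\ell=1/\sqrt{\log n}$. Instability is monotone in $\varepsilon$, so it suffices to prove a lower bound $c(\varepsilon/\ell)^\nu$ for $\varepsilon\le\ell$.

We identify a cloud with its empirical measure when using the Wasserstein distance $W_1$, which agrees with EMD.

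**Step 1: base clouds.** For $\xi=(\xi_0,\dots,\xi_\nu)\in S^\nu$, consider the sites
$$0,\qquad \xi_je_a\quad(0\le j\le\nu,\ 1\le a\le\nu),\qquad e_a\quad(\nu<a\le d).$$
Give them fixed masses proportional to $1,2,4,\dots$. Let $\mu_\xi$ be the resulting probability measure, translated to have mean zero. Then $\mu_{-\xi}=J\mu_\xi$.

Even when sites coincide, the atoms have distinct masses, and they affinely span $\mathbb R^d$. So only the identity in $\mathrm O(d)$ preserves $\mu_\xi$. By compactness there is $\alpha=\alpha(d)\in(0,1)$ such that, for all $\xi$ and all $Q\in\mathrm O(d)$,
$$W_1(Q\mu_\xi,\mu_\xi)\le4\alpha\quad\Longrightarrow\quad\|Q-I_d\|\le\frac1{20d}.\tag{6}$$
Set $\tau_0=\alpha/3$.

Divide the $n$ indices into clusters, one per site, with sizes within $1$ of $n$ times the masses. Let $P_\xi$ be the centered cloud with each cluster placed at its site.

Apply Lemma 5 to each cluster and concatenate the parameters, keeping the notation $\Psi,\mathcal T,S$. Let $X(\xi,E)$ be the tuple obtained by adding $\sigma\Psi(E)$ to the sites, and let $P(\xi,E)$ be its centering. For standard $E$, the multiset $P(\xi,E)$ has the law of $P_\xi^\sigma$.

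Let $\mathcal U$ be the open set of clouds at $W_1$-distance less than $\alpha$ from some $\mu_\xi$. By Lemma 5(c), we have $W_1(P(\xi,E),\mu_\xi)\le C\sigma+C/n$ for $E\in\mathcal T$. Choose $\sigma$ small and $n_0$ large, so that $\ell\le\alpha$ and
$$E\in\mathcal T\quad\Longrightarrow\quad P(\xi,E)\in\mathcal U.\tag{7}$$

**Step 2: a smooth substitute for the frame.** Let $\mathcal S$ be the set of clouds in $\mathcal U$ that are not $(\varepsilon,\tau_0)$-unstable. It is invariant under permutations and under $J$. If it is empty, take $\mathcal O=\mathcal U$ and conclude by (7) and Lemma 5(d).

Otherwise, for $P\in\mathcal S$ choose $Q(P)\in\kappa(d)$ with $\mathcal C(P)=Q(P)^\top P$ as multisets. By (6), the multisets $P$ and $JP$ differ. We can therefore make $Q$ permutation invariant, with $Q(JP)=JQ(P)$.

Suppose $P,P'\in\mathcal S$ and $d_\infty(P,P')<\varepsilon$. Choose $\mu_\xi$ within $\alpha$ of $P$. It is within $2\alpha$ of $P'$, and $\bar r(P)\le3$. Stability of $P$ gives $W_1(Q(P)^\top\mu_\xi,Q(P')^\top\mu_\xi)\le4\alpha$. By (6), $\|Q(P)-Q(P')\|\le1/(20d)$.

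Define a matrix-valued map on all of $\mathcal X$ by
$$\hat Q_{ab}(P)=\inf_{P'\in\mathcal S}\Big[Q_{ab}(P')+\frac2\varepsilon\,d_\infty(P,P')\Big].$$
It is permutation invariant and $C/\varepsilon$-Lipschitz. On $\mathcal S$ it is within $1/20$ of $Q$. Replace it by $\frac12(\hat Q(P)+J\hat Q(JP))$, and convolve with a smooth radial kernel of sufficiently small support.

The result $\tilde Q$ is smooth, permutation invariant and $C/\varepsilon$-Lipschitz. It satisfies $\tilde Q(JP)=J\tilde Q(P)$ and $\tilde Q(\mathcal S)\subset\mathcal N$. Thus
$$\mathcal O=\{P\in\mathcal U:\ \tilde Q(P)\notin\mathcal N\}$$
is an open, permutation-invariant set of unstable clouds. Put $p=\sup_\xi\Pr[P_\xi^\sigma\in\mathcal O]$. It remains to show that $p\ge c(\varepsilon/\ell)^\nu$.

Regard $\tilde Q$ as a function of uncentered tuples by composing with centering, and let $D_i$ be the derivative in the $i$-th point. The norm dual to $d_\infty$ is a sum over points, so
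$$\sum_i\|D_i\tilde Q\|\le C/\varepsilon.\tag{8}$$

**Step 3: a random sphere.** Subdivide the boundary of the cross-polytope uniformly with mesh at most $\ell$, and project it radially to $S^\nu$. This triangulation is centrally symmetric and has vertex degrees at most six. Attach a standard vector $E^v$ to each vertex $v$. These vectors are independent, except that $E^{-v}=SE^v$.

For $\xi$ with barycentric coordinates $t_v$, define
$$\omega_v=\frac{t_v^2}{\sum_{v'}t_{v'}^2},\qquad E(\xi)=\min_{v:\,\omega_v>0}\frac{E^v}{\omega_v},\qquad\phi(\xi)=\tilde Q\big(X(\xi,E(\xi))\big),$$
where the minimum is coordinatewise. For every outcome, $\phi$ is Lipschitz on each closed simplex. By Lemma 5(b), it satisfies $\phi(-\xi)=J\phi(\xi)$.

Fix $\xi$ in the relative interior of a simplex. We use the usual property of independent exponential clocks. Each coordinate $E_k(\xi)$ is exponential of mean one. Its minimizing vertex equals $v$ with probability $\omega_v$, independently of the value of the minimum. In particular, $E(\xi)$ is standard.

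Let a dot denote differentiation in a fixed unit direction within the simplex. Given $E(\xi)$, the derivatives of the $\log E_k(\xi)$ are independent. Each equals $-\dot\omega_v/\omega_v$ with probability $\omega_v$. Their conditional means are $-\sum_v\dot\omega_v=0$. Their conditional variances are
$$\sum_v\frac{\dot\omega_v^2}{\omega_v}\le C,$$
because $\sqrt{\omega_v}=t_v/\|t\|_2$ is Lipschitz.

The sites move at speed $O(\ell)$. By Lemma 5(c), the points $x_i$ of $X(\xi,E(\xi))$ therefore satisfy
$$\mathbb E\big[|\dot x_i|^2\ \big|\ E(\xi)\big]\le C\ell^2\qquad\text{almost surely on }\{E(\xi)\in\mathcal T\}.$$
By (8) and Cauchy–Schwarz, $\|\dot\phi\|^2\le(C/\varepsilon)\sum_i\|D_i\tilde Q\|\,|\dot x_i|^2$. The factors $\|D_i\tilde Q\|$ are determined by $E(\xi)$. Using (8) again,
$$\mathbb E\big[\|D\phi(\xi)\|^2\ \big|\ E(\xi)\big]\le C(\ell/\varepsilon)^2\qquad\text{almost surely on }\{E(\xi)\in\mathcal T\}.\tag{9}$$

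**Step 4: the local lemma.** For a simplex $T$ of dimension $j\le\nu$, put
$$I_T=\int_T\mathbf 1\big[E(\xi)\in\mathcal T,\ P(\xi,E(\xi))\in\mathcal O\big]\,\|D\phi\|^j.$$
For fixed $\xi$, the indicator is determined by $E(\xi)$ and has mean at most $p$. Since $j\le2$ and $\varepsilon\le\ell$, inequality (9) gives
$$\mathbb E I_T\le Cp\,(\ell/\varepsilon)^j\le Cp\,(\ell/\varepsilon)^\nu.$$

Call $T$ *bad* if $I_T>c_0$, or if $E(\xi)\notin\mathcal T$ somewhere on $T$. On $T$ we have $\min_vE^v\le E(\xi)\le3\max_vE^v$, with $v$ ranging over its vertices. Markov's inequality and Lemma 5(d) give
$$\Pr[T\text{ is bad}]\le Cp\,(\ell/\varepsilon)^\nu+o(1),$$
where the last term depends only on $n$ and $d$.

This event depends only on the antipodal pairs containing the vertices of $T$. It is therefore mutually independent of all other such events except at most $K_0$, an absolute constant. The symmetric local lemma states that if each event has probability at most $1/(\mathrm e(K_0+1))$, then with positive probability none occurs.

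Suppose $n_0$ is large and $p\le c(\varepsilon/\ell)^\nu$ with $c$ small. Then some outcome has no bad simplex. In that outcome, (7) shows that every cloud $P(\xi,E(\xi))$ lies in $\mathcal U$. The indicator in $I_T$ then equals $\mathbf 1[\phi\notin\mathcal N]$, and $I_T\le c_0$ for every $T$. This contradicts Lemma 4.

Hence $p>c(\varepsilon/\ell)^\nu$, and a suitable $P_\xi$ is the required cloud $P_0$. ∎
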